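\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NH}{\mathcal{H}}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Kr}{\mathcal{K}_r}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the Lyapunov matrix stability criterion\\ for integral delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
Ortiz, Egorov and Mondi\'e characterized the exponential stability of a linear integral delay system by the positive definiteness of block matrices formed from its delay Lyapunov matrix. We give a short, self-contained proof of their theorem. We assume that the kernel has bounded variation, that zero is not an eigenvalue, and that a continuous Lyapunov matrix is given. Both implications follow from one Pythagorean identity, with no use of the fundamental matrix, of derivatives of the Lyapunov matrix, or of spectral theory. The same argument shows that one block matrix, whose size is set by an explicit inequality, decides stability.
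\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Integral delay equations are renewal equations with finite memory. They model the growth of populations and the transmission of infections~\cite{BellmanCooke,Breda}. In control, they govern the internal dynamics of predictor-based controllers for plants with input delay~\cite{ManitiusOlbrot,Melchor}.

For differential systems of retarded type, stability is equivalent to the positivity of block matrices formed from values of the delay Lyapunov matrix~\cite{Kharitonov,EgorovMondie,Egorov}. One sufficiently large matrix is enough~\cite{Gomez,AlexandrovaBelov}, and tests based on exponential functions have appeared recently~\cite{Aleksandrova}. For integral delay systems, necessary conditions were found in~\cite{OrtizTAC}, and the full criterion is the main theorem of Ortiz, Egorov and Mondi\'e~\cite{OEM}. The same authors later gave a tutorial account in the same Lyapunov--Krasovskii framework, together with a finite version of the test~\cite{Tutorial}.

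The proof in~\cite{OEM} rests on six appendices. It constructs a functional from the second derivative of the Lyapunov matrix $U$ and differentiates it along solutions. Identities linking $U$ with the fundamental matrix are then used to evaluate the functional at special initial functions, and these functions are shown to be dense. Finally, a negative value is obtained from the spectrum of an auxiliary retarded system.

Our purpose is to prove the same theorem without these constructions. We represent the state of the system by the forcing term that its past exerts on its future. In this variable the functional is simply $\iint du^T(\xi)U(\xi-\eta)\,du(\eta)$, and the block matrices of the criterion give its Riemann--Stieltjes sums. The two defining properties of $U$ make successive pieces of a solution orthogonal, so the Lyapunov identity becomes the theorem of Pythagoras.

Several of the ideas have earlier sources. Forcing functions are a classical choice of state for delay equations~\cite{Diekmann}. The orthogonality is modelled on the Yule--Walker equations and the innovations of linear prediction~\cite{Kailath}, and the link between positive convolution kernels and stability goes back to Krein~\cite{Krein,EllisGohberg}. For retarded systems, a Laplace-domain relative of Lemma~\ref{lemB}(iii) is \cite[Theorem~12]{Aleksandrova}, and piecewise constant discretization of the Lyapunov matrix is used in~\cite{AlexandrovaBelov}. The step from square integrability to exponential decay is Datko's principle~\cite{Datko}. No result of these works, or of~\cite{OEM}, is used in the proofs.

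Sections~\ref{secSys} and~\ref{secAux} describe the system and its forcing functions, and Section~\ref{secLyap} defines the functional. Section~\ref{secKey} contains the Pythagorean identity and the passage to block matrices. The criterion is proved in Section~\ref{secMain} and illustrated in Section~\ref{secEx}. The computation with the defining properties of $U$ is placed in the appendix.

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\chi_J$ for the indicator of a set $J$, $\delta_t$ for the unit mass at $t$, and $\Var u$ for the total variation of $u$ over $\R$. Integrals without limits are taken over $\R$. For a symmetric matrix $Q$, the relations $Q>0$ and $Q\geqslant0$ mean positive definiteness and semidefiniteness, and $\lambda_{\min}(Q)$ is the least eigenvalue. The space $\PC_h$ of bounded piecewise continuous functions $[-h,0)\to\R^n$ carries the seminorm $\|\varphi\|_\NH=(\int_{-h}^0\|\varphi(\theta)\|^2d\theta)^{1/2}$.

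%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The System}\label{secSys}

Let $h>0$ and let $F:[-h,0]\to\R^{n\times n}$ have bounded variation. We study the system
\begin{equation}\label{eqSys}
x(t)=\int_{-h}^0F(\theta)x(t+\theta)\,d\theta,\quad t\geqslant0,
\end{equation}
with $x=\varphi\in\PC_h$ on $[-h,0)$. As usual, $x_t(\theta)=x(t+\theta)$ for $\theta\in[-h,0)$. We extend solutions by zero to $t<-h$, extend $F$ by zero to $\R$, and put
\[
\nu=\Var F .
\]
In particular, $\|F(\theta)\|\leqslant\nu$ for all $\theta$.

\begin{definition}
System~\eqref{eqSys} is \emph{exponentially stable} if there are $M\geqslant1$ and $\sigma>0$ such that every solution satisfies $\|x(t)\|\leqslant Me^{-\sigma t}\|\varphi\|_\NH$ for $t\geqslant0$. Otherwise it is \emph{unstable}.
\end{definition}

The eigenvalues of the system are the zeros of $\det\big(I-\int_{-h}^0e^{s\theta}F(\theta)\,d\theta\big)$. In~\cite{OEM} they are assumed to avoid the imaginary axis. We need only the part of this hypothesis that enters the definition of the Lyapunov matrix.

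\begin{assumption}\label{ass}
Zero is not an eigenvalue, so that $K_0=\big(\int_{-h}^0F(\theta)\,d\theta-I\big)^{-1}$ exists.
\end{assumption}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Auxiliary Elements}\label{secAux}

For a locally bounded measurable function $w:\R\to\R^n$, set
\[
(Aw)(t)=w(t)-\int_{-h}^0F(\theta)w(t+\theta)\,d\theta=w(t)-\int F(\eta-t)w(\eta)\,d\eta .
\]
This value depends only on the restriction of $w$ to $[t-h,t]$, and~\eqref{eqSys} says that $Ax=0$ on $[0,\infty)$.

If $u$ is bounded, measurable and zero for $t<-h$, the Volterra equation $Ax=u$ has a locally bounded solution that is zero for $t<-h$. It is the series $\sum_{k\geqslant0}(\mathrm{id}-A)^ku$, whose $k$th term is bounded at $t\geqslant-h$ by $\nu^k(t+h)^k\sup\|u\|/k!$.

Let $\V$ be the space of right-continuous functions $u:\R\to\R^n$ with bounded variation and compact support. The Stieltjes measure $du$ of such a function has total variation $\Var u$, and $\int du=0$.

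If $w$ is bounded, measurable and compactly supported, then
\begin{equation}\label{eqSmooth}
w-Aw\ \text{ is continuous and belongs to }\V,\qquad \Var(w-Aw)\leqslant\nu\int\|w(\eta)\|\,d\eta .
\end{equation}
Indeed, translation is continuous in $L^1$, and each function $t\mapsto F(\eta-t)$ has variation $\nu$. In particular, $A$ maps $\V$ into $\V$.

For a solution $x$ of~\eqref{eqSys}, define the \emph{forcing function at time} $t\geqslant-h$ by
\[
g_t=A\big(\chi_{[t,\infty)}x\big).
\]

\begin{lemma}\label{lemG}
Let $0\leqslant s\leqslant t$. Then $\chi_{[s,t)}x$ and $g_t$ belong to $\V$, the function $g_t$ vanishes outside $[t,t+h)$, and
\[
\Var g_t\leqslant\nu\sqrt h\,\|x_t\|_\NH .
\]
\end{lemma}

\begin{proof}
On $[0,t)$ we have $x=w-Aw$ with $w=\chi_{[-h,t)}x$. Hence $\chi_{[s,t)}x\in\V$ by~\eqref{eqSmooth}.

Now take $w=\chi_{[t-h,t)}x$. We have $g_t=0$ on $(-\infty,t)$ and $g_t+Aw=Ax=0$ on $[t,\infty)$. Therefore $g_t=\chi_{[t,\infty)}(w-Aw)$, which vanishes on $[t+h,\infty)$. Multiplication by $\chi_{[t,\infty)}$ does not increase the variation of a compactly supported function, so~\eqref{eqSmooth} and the Cauchy--Schwarz inequality complete the proof.
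\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Lyapunov Matrix and the Bilinear Functional}\label{secLyap}

\begin{definition}\label{defU}
Let Assumption~\ref{ass} hold and let $W>0$. A continuous function $U:\R\to\R^{n\times n}$ is a \emph{Lyapunov matrix} of~\eqref{eqSys} associated with $W$ if it has the dynamic and symmetry properties
\begin{align}
U(\tau)&=\int_{-h}^0U(\tau+\theta)F(\theta)\,d\theta,&&\tau\geqslant0,\label{eqDyn}\\
U(-\tau)&=U^T(\tau)+P-\tau K_0^TWK_0,&&\tau\in\R,\label{eqSym}
\end{align}
where $P=S^TWK_0-K_0^TWS$ and $S=K_0\int_{-h}^0\theta F(\theta)\,d\theta\,K_0$.
\end{definition}

\begin{remark}
This is the definition of~\cite{OEM} without its requirements on $U'$ and $U''$, so every Lyapunov matrix in the sense of that paper is covered. As there, the criterion concerns a given Lyapunov matrix. One exists whenever the system is exponentially stable~\cite{OrtizTAC}. We need neither its uniqueness nor the value of the constant $P$.
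\end{remark}

From now on we fix such a matrix $U$ and put
\[
B(u,v)=\iint du^T(\xi)\,U(\xi-\eta)\,dv(\eta),\qquad u,v\in\V .
\]
This bilinear functional is unchanged when $u$ and $v$ are translated by the same amount. By Lemma~\ref{lemG},
\begin{equation}\label{eqUpper}
|B(g_t,g_t)|\leqslant\mu\|x_t\|_\NH^2\quad\text{for }t\geqslant0,\qquad\text{where }\mu=h\nu^2\max_{|\tau|\leqslant h}\|U(\tau)\|.
\end{equation}

Properties~\eqref{eqDyn} and~\eqref{eqSym} enter the proof only through the next lemma, which is proved in Appendix~\ref{appB}.

\begin{lemma}\label{lemB}
For $u,v\in\V$ the following hold:
\begin{enumerate}
\item[(i)] $B(u,v)=B(v,u)$;
\item[(ii)] $B(u,Av)=0$ if, for some $t$, $u=0$ on $(-\infty,t)$ and $v=0$ on $[t,\infty)$;
\item[(iii)] $B(Av,Av)=\int v^T(t)Wv(t)\,dt$.
\end{enumerate}
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Key Results}\label{secKey}

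The first result is the Pythagorean identity. It holds whether or not the system is stable.

\begin{theorem}\label{thmPyth}
Let $x$ be a solution of~\eqref{eqSys}, let $t\geqslant0$ and $-h\leqslant s\leqslant t$. Suppose that $\chi_{[s,t)}x\in\V$, which is always the case if $s\geqslant0$. Then
\begin{equation}\label{eqPyth}
B(g_s,g_s)=\int_s^tx^T(\xi)Wx(\xi)\,d\xi+B(g_t,g_t).
\end{equation}
\end{theorem}

\begin{proof}
With $v=\chi_{[s,t)}x$ we have $g_s=Av+g_t$. The two summands are orthogonal for $B$ by Lemma~\ref{lemB}(i) and (ii), and $B(Av,Av)$ is given by (iii).
\end{proof}

We turn to the matrices of the criterion. For a natural number $r$, let $\tau_i=ih/r$ and
\[
\Kr=\big[L(\tau_i,\tau_j)\big]_{i,j=1}^r,\qquad L(\tau_i,\tau_j)=U(0)-U(-\tau_i)-U(\tau_j)+U(\tau_j-\tau_i).
\]
To a vector $\gamma\in\R^{nr}$ with blocks $\gamma_1,\dots,\gamma_r\in\R^n$ we attach the step function
\[
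u_\gamma=\sum_{i=1}^r\chi_{[-\tau_i,0)}\gamma_i,\qquad du_\gamma=\sum_{i=1}^r(\delta_{-\tau_i}-\delta_0)\gamma_i .
\]
The definition of $B$ gives at once
\begin{equation}\label{eqStep}
B(u_\gamma,u_{\tilde\gamma})=\gamma^T\Kr\tilde\gamma ,
\end{equation}
so $\Kr$ is symmetric. Other functions are handled by rounding. The error is measured by the modulus of continuity
\[
\omega(\ell)=\max\big\{\|U(\tau)-U(\tilde\tau)\|:\ \tau,\tilde\tau\in[-h,h],\ |\tau-\tilde\tau|\leqslant\ell\big\},
\]
which tends to zero with $\ell$.

\begin{lemma}\label{lemRound}
If $\Kr\geqslant0$ and $u\in\V$ vanishes outside an interval $[t,t+h)$, then
\[
B(u,u)\geqslant-\omega(h/r)\,(\Var u)^2 .
\]
\end{lemma}

\begin{proof}
After a translation, $du$ is carried by $[-h,0]$. Let $p(\xi)$ be $\xi$ rounded up to the grid $\{-\tau_r,\dots,-\tau_1,0\}$. The image of $du$ under $p$ is a measure on the grid with total mass zero, so it equals $du_\gamma$ for some $\gamma$. By~\eqref{eqStep},
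\[
\iint du^T(\xi)\,U\big(p(\xi)-p(\eta)\big)\,du(\eta)=\gamma^T\Kr\gamma\geqslant0 .
\]
The numbers $p(\xi)-p(\eta)$ and $\xi-\eta$ lie in $[-h,h]$ and differ by at most $h/r$. Hence the left-hand side differs from $B(u,u)$ by at most $\omega(h/r)(\Var u)^2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Result: Stability Conditions}\label{secMain}

The following statement contains the main theorem of~\cite{OEM}.

\begin{theorem}\label{thmMain}
Suppose that $F$ has bounded variation, that Assumption~\ref{ass} holds, and that $U$ is a Lyapunov matrix associated with $W>0$. Then exponential stability of~\eqref{eqSys} is equivalent to
\[
\Kr>0\quad\text{for all }r\geqslant2 .
\]
If the system is unstable, then $\Kr$ fails to be positive semidefinite whenever
\begin{equation}\label{eqR}
h\nu^2\,\omega(h/r)<\lambda_{\min}(W),
\end{equation}
and hence for all sufficiently large $r$.
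\end{theorem}

\begin{proof}
\emph{Necessity:} Let the system be exponentially stable. Take any $r$ and any $\gamma\neq0$, and let $x$ solve $Ax=u_\gamma$ with $x=0$ on $(-\infty,-h)$. By~\eqref{eqSmooth}, applied to truncations of $x$, the function $x-u_\gamma$ is continuous and locally of bounded variation. Thus $x_0\in\PC_h$, and $\chi_{[-h,t)}x\in\V$ for all $t\geqslant0$. Since $u_\gamma=0$ on $[0,\infty)$, the function $x$ is a solution of~\eqref{eqSys}, and $g_{-h}=u_\gamma$.

Put $s=-h$ in~\eqref{eqPyth} and let $t\to\infty$. The last term tends to zero by~\eqref{eqUpper}, so
\[
\gamma^T\Kr\gamma=\int_{-h}^\infty x^T(\xi)Wx(\xi)\,d\xi .
\]
The integral is positive, since $x=0$ almost everywhere would give $u_\gamma=0$ almost everywhere, that is, $\gamma=0$.

\emph{Sufficiency:} Inequality~\eqref{eqR} holds for all large $r$. Both remaining claims therefore follow if we derive exponential stability from $\Kr\geqslant0$ for a single $r$ satisfying~\eqref{eqR}.

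Put $\lambda=\lambda_{\min}(W)$ and $\varepsilon=h\nu^2\omega(h/r)<\lambda$, and let $x$ be any solution. Lemmas~\ref{lemG} and~\ref{lemRound} give $B(g_t,g_t)\geqslant-\varepsilon\|x_t\|_\NH^2$ for $t\geqslant0$. Hence, by~\eqref{eqPyth} and~\eqref{eqUpper}, for $s\geqslant0$ and $t\geqslant s+h$,
\[
\lambda\int_s^t\|x(\xi)\|^2d\xi\leqslant\mu\|x_s\|_\NH^2+\varepsilon\|x_t\|_\NH^2\leqslant\mu\|x_s\|_\NH^2+\varepsilon\int_s^t\|x(\xi)\|^2d\xi .
\]
Move the last term to the left and let $t\to\infty$. With $c=2+\mu/(\lambda-\varepsilon)$, the nonincreasing function $J(s)=\int_{s-h}^\infty\|x(\xi)\|^2d\xi$ is then finite and satisfies
\[
J(s)\leqslant c\|x_s\|_\NH^2=c\big(J(s)-J(s+h)\big),\qquad s\geqslant0 .
\]
So $J(0)\leqslant c\|\varphi\|_\NH^2$ and $J(s+h)\leqslant qJ(s)$, where $q=1-1/c\in(0,1)$. By~\eqref{eqSys} and the Cauchy--Schwarz inequality,
\[
\|x(t)\|^2\leqslant h\nu^2\|x_t\|_\NH^2\leqslant h\nu^2J(t)\leqslant h\nu^2c\,q^{t/h-1}\|\varphi\|_\NH^2,\qquad t\geqslant0 .
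\]
The constants do not depend on $\varphi$, so the system is exponentially stable.
\end{proof}

\begin{remark}
The quantities $B(g_0,g_0)$ and $B(g_{-h},g_{-h})$ play the roles of the functionals $v_0$ and $v_1$ of~\cite{OEM}. The special initial functions that are built there from the fundamental matrix are the restrictions to $[-h,0)$ of the solutions of $Ax=u_\gamma$.
\end{remark}

\begin{remark}
Nonzero imaginary eigenvalues did not have to be excluded because the existence of $U$ rules them out. Such an eigenvalue gives a nonzero continuous solution of some period $T>0$. Then $g_T$ is a translate of $g_0$, and~\eqref{eqPyth} yields the contradiction $\int_0^Tx^T(\xi)Wx(\xi)\,d\xi=0$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Illustrative Example}\label{secEx}

Take the scalar equation $x(t)=f\int_{-1}^0x(t+\theta)\,d\theta$ with $f\neq1$, and let $W=1$ and $\rho=f/(1-f)$. The function
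\[
U(\tau)=U(0)+\frac{\tau}{2(1-f)^2}-\frac{|\tau|}{2}-\frac{\rho\tau^2}{2},\qquad|\tau|\leqslant1,
\]
satisfies~\eqref{eqSym}, and $U'(\tau)=f\big(U(\tau)-U(\tau-1)\big)$ on $(0,1)$. Choose $U(0)$ so that~\eqref{eqDyn} holds at $\tau=0$, and continue $U$ to $\R$ by~\eqref{eqDyn} and~\eqref{eqSym}. This gives a Lyapunov matrix with $L(\tau_i,\tau_j)=\min(\tau_i,\tau_j)+\rho\tau_i\tau_j$, so
\[
\gamma^T\Kr\gamma=\int_{-1}^0u_\gamma^2(\theta)\,d\theta+\rho\Big(\int_{-1}^0u_\gamma(\theta)\,d\theta\Big)^2 .
\]
By the Cauchy--Schwarz inequality, which is sharp for constant $u_\gamma$, we have $\Kr>0$ exactly when $\rho>-1$. By Theorem~\ref{thmMain}, the equation is exponentially stable for $f<1$ and unstable for $f>1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

When the state of an integral delay system is represented by its forcing function, the criterion of Ortiz, Egorov and Mondi\'e reduces to the identity~\eqref{eqPyth} and a rounding estimate. Under the hypotheses of Theorem~\ref{thmMain}, the proof also shows that any single $r$ satisfying~\eqref{eqR} decides stability. A finite test was already given in~\cite{Tutorial}, and we make no claim about how the two matrix sizes compare.

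%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proof of Lemma~\ref{lemB}}\label{appB}

(i) By~\eqref{eqSym},
\[
B(u,v)-B(v,u)=\iint du^T(\xi)\big(P+(\xi-\eta)K_0^TWK_0\big)\,dv(\eta).
\]
The kernel is a function of $\xi$ plus a function of $\eta$. Since $\int du=\int dv=0$, the integral is zero.

(ii) Introduce the matrix measure $a(d\theta)=I\delta_0(d\theta)-F(\theta)\,d\theta$. It is carried by $[-h,0]$, its total mass is $-K_0^{-1}$, and $(Av)(\eta)=\int a(d\theta)\,v(\eta+\theta)$. Fubini's theorem and a shift of $\eta$ give
\[
B(u,Av)=\iint du^T(\xi)\,D(\xi-\eta)\,dv(\eta),\qquad D(\tau)=\int U(\tau+\theta)\,a(d\theta).
\]
Property~\eqref{eqDyn} says that $D(\tau)=0$ for $\tau\geqslant0$. Under the hypothesis of (ii), we have $\xi\geqslant t\geqslant\eta$ on the supports of $du$ and $dv$, so the integral is zero.

(iii) The same step in the first argument gives
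\[
B(Av,Av)=\iint dv^T(\xi)\,E(\xi-\eta)\,dv(\eta),
\]
where
\[
E(\tau)=\int a^T(d\theta_1)\,D(\tau-\theta_1)=\iint a^T(d\theta_1)\,U(\tau-\theta_1+\theta_2)\,a(d\theta_2).
\]
Since $\theta_1\leqslant0$, we have $E(\tau)=0$ for $\tau\geqslant0$. Exchanging $\theta_1$ and $\theta_2$ in $E^T(\tau)$ and using~\eqref{eqSym}, we find
\[
E(-\tau)-E^T(\tau)=\iint a^T(d\theta_1)\big(P-(\tau+\theta_1-\theta_2)K_0^TWK_0\big)\,a(d\theta_2)=C-\tau W
\]
for a constant matrix $C$, because $a$ has total mass $-K_0^{-1}$. Setting $\tau=0$ shows that $C=0$. Thus $E(\tau)=\min(\tau,0)\,W$ for all $\tau$.

Finally, $-\min(\xi-\eta,0)$ is the length of the set $\{t:\xi\leqslant t<\eta\}$. By Fubini's theorem,
\[
B(Av,Av)=-\int\Big(\int_{(-\infty,t]}dv\Big)^{T}W\Big(\int_{(t,\infty)}dv\Big)\,dt=\int v^T(t)Wv(t)\,dt ,
\]
since the two inner integrals equal $v(t)$ and $-v(t)$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
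\end{document}
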